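# ON THE PRICE OF SHAPE PRESERVATION IN SHALLOW NETS: A THRESHOLD AT BARRON'S EXPONENT

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* shape preserving approximation, sigmoidal nets, orthogonal series, pruning, curse of dimensionality, lower bounds, secret sharing

## 1. INTRODUCTION

Rafajłowicz and Pawlak [12, Section 2, R2] compare three ways of approximating a function $m$ of $s$ variables by $N$ terms:

A) trigonometric expansions, which converge fast but oscillate;

B) Bernstein polynomials, which converge slowly but, in one variable, keep monotonicity and convexity;

C) sigmoidal nets with one hidden layer, whose squared error is $O(N^{-1})$ in every dimension under Barron's Fourier moment condition [1].

They ask where the curse of dimensionality has gone in case C). They also suggest, as an open topic, that its rate may indicate a behavior between A) and B).

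Our aim is to find out what a dimension-free rate implies about shape preservation. We consider 1-Lipschitz functions on $[-1,1]^s$ and uniformly distributed inputs. The answer changes abruptly at Barron's exponent, which is $1/2$ for the unsquared $L_2$ error.

* For all $\alpha<1/2$, all $\delta>0$ and large $s$, there is an increasing and convex function which trigonometric and sigmoidal nets of every size $N$ approximate within $N^{-\alpha}$. Yet a net which is itself increasing, or convex, needs $\exp(s^{1-\delta})$ terms to reach an error $s^{-C}$, where $C=C(\alpha,\delta)$. This holds for one hidden layer with arbitrary activations and weights, and for arbitrarily pruned product expansions in any orthonormal system containing the constants.
* If the trigonometric rate is $N^{-1/2}$, or Barron's condition holds, then shape preserving sigmoidal nets of polynomial size exist.
* Without any rate assumption, $\exp(O(s\log s))$ sigmoids suffice for the error $s^{-C}$. So the power $1-\delta$ cannot be replaced by a power larger than 1.

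The closest earlier separations restrict the signs of the weights. Mikulincer and Reichman [11] obtain an exponential gap in the uniform norm for threshold nets with nonnegative weights. Hertrich and Loho [7] treat monotone and input-convex architectures. These results allow many layers, but they do not apply to a net with weights of both signs whose output is monotone or convex. For one hidden ReLU layer, convexity can be reduced to a sign condition [6], by an argument specific to that activation. The lower bounds in [4], [5] and [8] concern functions, or classes, which are hard even without a shape requirement. To our knowledge, no earlier result shows that the shape of the output alone destroys a dimension-free rate, for all activations and weights.

Our construction follows the idea of repeated degree amplification due to Bun and Thaler [3] and Sherstov [14]. Their results concern worst-case errors, whereas we need an amplification step which preserves the uniform distribution. We build one from Shamir's secret sharing [13]. The link between secret sharing and polynomial approximation is from [2], and extrapolation from square nodes is borrowed from [15]. A rank argument for ridge functions on the cube, with a different test matrix, appears in [4].

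Section 2 describes the nets, and Section 3 collects three of their properties. In Section 4 we construct a test measure. Section 5 contains the lower bound and Section 6 the upper bounds.

## 2. NET STRUCTURES AND REQUIREMENTS

The cube $\mathcal X=[-1,1]^s$ carries the uniform probability measure. Densities, integrals and the $L_2$ norm $\|\cdot\|$ refer to this measure, and $|x|$ is the Euclidean norm. We consider the following real-valued nets of size $N$.

**A) Ridge nets.** These are the sums $h(x)=\sum_{k=1}^N g_k(w_k^Tx)$ with square integrable summands. If $g_k(y)=a_k\sigma(y+b_k)$, where $\sigma(y)=1/(1+e^{-y})$, we speak of an *S-net*.

**B) OE-nets.** These are linear combinations of any $N$ of the products $\prod_{i=1}^s\phi^{(k_i)}(x_i)$. Here $\{\phi^{(k)}\}$ is an orthonormal system on $[-1,1]$ containing the constant 1, and it may depend on $m$. The Legendre and trigonometric nets of [12] are included, with any pruning.

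The two requirements to be compared are as follows.

**R1) Fast convergence.** We denote by $e_N(m)$ the least $L_2$ error of approximating $m$ by $N$ freely chosen exponentials $e^{\mathrm i\pi k^Tx}$, $k\in\mathbb Z^s$. We ask that $e_N(m)$ decay like $N^{-\alpha}$.

**R2) Shape.** We ask that the output $h$ be *increasing* (nondecreasing in each coordinate) or *convex* on $\mathcal X$. The weights are unrestricted.

In Sections 3–5, $s$ is sufficiently large, and
$$L=s^4,\qquad q=s^3,\qquad I=[-1+2s^{-2},\,1-2s^{-2}].$$
The length of $I$ is an integer multiple of $2/L$.

## 3. THREE PROPERTIES OF NETS

The first property is standard (see [10]).

**Lemma 1.** *A polynomial of degree at most $n$ in $w^Tx$ is a limit in $C^2(\mathcal X)$ of S-nets of size $n+1$.*

*Proof.* Choose $b$ at which no derivative of $\sigma$ vanishes. For $r\le n$ and $\theta\to0$,
$$\theta^{-r}\sum_{k=0}^r(-1)^{r-k}\binom rk\sigma(b+k\theta y)\to\sigma^{(r)}(b)\,y^r$$
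in $C^2$ on compact intervals. ∎

The second property is the only place where the lower bound uses R2).

**Lemma 2.** *Let each $\rho_i$ equal 1 outside $I$ and coincide on $I$ with a nonnegative $2/L$-periodic function of mean 1. If $h$ is increasing or convex, then*
$$\int |h(x)|\prod_{i=1}^s\rho_i(x_i)\le 8\|h\|.$$

*Proof.* Let $(\xi_i,\eta_i)$ be independent pairs, where $\xi_i$ has density $\rho_i$. Given $\xi_i$, let $\eta_i$ be uniform on $[0,2/L]$ if $\xi_i\in I$, and zero otherwise.

Let $k\in\{-1,1,2\}$. An average of $\rho_i1_I$ over $|k|$ periods is at most 1. Hence $\xi_i+k\eta_i$ lies in $[-1,1]$ and has density at most $1+1_{I'}$, where $I'$ is an interval of length $4/L$ adjacent to $I$. The Cauchy–Schwarz inequality gives
$$E|h(\xi+k\eta)|\le(1+6/L)^{s/2}\|h\|\le2\|h\|.$$
For increasing $h$ we have $h(\xi-\eta)\le h(\xi)\le h(\xi+\eta)$. For convex $h$,
$$2h(\xi+\eta)-h(\xi+2\eta)\le h(\xi)\le\tfrac12\big(h(\xi-\eta)+h(\xi+\eta)\big).$$
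In both cases $|h(\xi)|\le|h(\xi-\eta)|+2|h(\xi+\eta)|+|h(\xi+2\eta)|$. It remains to take expectations. ∎

The third property replaces any bound on the weights. Let $X^*=Y_0+Y_1+Y_2$ be a sum of independent vectors. Here $Y_0$ is uniform on $[-1+4s^{-2},1-4s^{-2}]^s$, and $Y_1,Y_2$ are uniform on the ball $|y|\le s^{-2}$. Then $X^*\in I^s$, and its density is at most $(1-4s^{-2})^{-s}\le2$. Put
$$\Lambda=\{k\in\mathbb Z^s:\max_i|k_i|<q\},\qquad v_k(x)=e^{\mathrm i\pi Lk^Tx}.$$

**Lemma 3.** *Every ridge net $h$ of size $N$ satisfies*
$$\sum_{k\in\Lambda}|E\,h(X^*)v_k(X^*)|\le6s^3\sqrt N\,\|h\|.$$

*Proof.* Fix $Y_0=y$. Put $h_y=(E\,h(y+Y_1+Y_2)^2)^{1/2}$ and
$$B_{kl}=E\,h(y+Y_1+Y_2)v_k(Y_1)v_l(Y_2),\qquad k,l\in\Lambda.$$

Reduce $Y_1$ modulo the lattice $(2/L)\mathbb Z^s$. The cells centered at those points of a shifted lattice which lie in the ball are contained in the ball of radius $s^{-2}+\sqrt s/L$. So the reduced law is at most $(1+s^{-3/2})^s\le2$ times the uniform law on a cell. Hence $E|\sum c_kv_k(Y_1)|^2\le2\sum|c_k|^2$. The same holds for $Y_2$, and therefore the Frobenius norm of $B$ is at most $2h_y$.

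Form $\tilde B$ by replacing $v_k(Y_1)$ by its Taylor polynomial of degree $\nu=s^6$. Since $|\pi Lk^TY_1|\le\pi s^{11/2}$, the remainder is at most $e^{-\nu}\le1/|\Lambda|$. Thus each entry changes by at most $h_y/|\Lambda|$, and the Frobenius norm of $\tilde B$ is at most $3h_y$.

Let $|w|=1$. Given $w^TY_1=u$, the vector $Y_1$ has the law of $uw+(s^{-4}-u^2)^{1/2}Y'$, with $Y'$ uniform in the unit ball of $w^\perp$. Odd moments of $Y'$ vanish. So the conditional mean of a polynomial of degree $\nu$ in $Y_1$ is a polynomial of degree at most $\nu$ in $u$. It follows that each summand of $h$ contributes to $\tilde B$ a matrix of rank at most $\nu+1$.

The sum of the moduli of the diagonal entries is at most the trace norm. Consequently
$$\sum_k|B_{kk}|\le\big(3\sqrt{N(\nu+1)}+1\big)h_y\le4s^3\sqrt N\,h_y.$$
Average over $y$ and use $E\,h_{Y_0}\le\sqrt2\,\|h\|$. ∎

## 4. A HIDDEN LINEAR RELATION

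Fix $0<\delta<1$ and put
$$j=\lceil80/\delta\rceil,\qquad \ell=\lceil4/\delta\rceil,\qquad J=j^\ell,\qquad D=\lceil2s^{1-\delta}\rceil.$$
Fix also a positive integer $t$, independent of $s$. Take a prime $Q\in(s,2s]$ and call the elements of $V=\mathbb F_Q^t$ *symbols*. Let
$$n_0=\lfloor s/(t(8j)^\ell)\rfloor,\qquad n_k=(8j)^kn_0,\qquad n=n_\ell .$$
Then $nt\le s$.

Let $\mathcal C$ be the set of nonzero $c\in\mathbb F_Q^n$ with at most $J$ nonzero entries. A word $z\in V^n$ *satisfies* $c$ if $\sum_uc_uz_u=0$. A function on $V^n$ is *pure with support $S$* if it depends only on the symbols $z_u$, $u\in S$, and has mean zero in each of them separately. Every character of the group $V^n$ is pure. We write $\mu_0$ for the uniform law on $V^n$ and $\|\cdot\|_1$ for the total variation norm.

**Lemma 4.** *There are a probability measure $\mu_1$ and a signed measure $\Psi$ on $V^n$ such that:*

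*a) $\mu_1\le|V|\mu_0$, each symbol is uniform under $\mu_1$, and $\mu_1$-almost every word satisfies some $c\in\mathcal C$;*

*b) $\|\Psi-(\mu_0-\mu_1)\|_1\le s^{-17}$;*

*c) $|\langle\Psi,g\rangle|\le3\cdot4^{-\max(|S|,D)}\|g\|_\infty$ for every pure $g$ with support $S$.*

*Proof.* **Step 1) Signed weights.** Put $d=\lfloor s^{\delta/4}\rfloor$, $R=j+d^3<Q$, and $(b)_r=b(b-1)\cdots(b-r+1)$. For polynomials $P$ of degree less than $d$, Lagrange's formula gives
$$P(j)=\sum_{i=1}^d a_iP(j+di^2),\qquad |a_i|=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2 .$$
Define
$$\lambda(j)=1,\qquad \lambda(j+di^2)=-a_i\,j!/(j+di^2)_j\quad(1\le i\le d).$$
Choose $\lambda(0)$ so that $\sum_b\lambda(b)=1$, and let $\lambda$ vanish elsewhere. Then
$$\sum_{b\ne j}|\lambda(b)|\le8j!\,d^{-j}\le s^{-19},\tag{1}$$
$$\sum_b\lambda(b)(b)_r=0\qquad\text{for } j\le r<j+d.\tag{2}$$
To see (2), write $(b)_r=(b)_jP(b)$ with $\deg P<d$.

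**Step 2) Sharing and shuffling.** Let $M=n_k$ and $M'=8jM$. For $b\in\{0,\dots,R\}^M$ write $\Sigma b=\sum_ib_i$ and $\lambda(b)=\prod_i\lambda(b_i)$. When $\Sigma b\le M'/4$, define a Markov kernel $T_b$ from $V^M$ to $V^{M'}$ as follows.

Given $z$, choose independently for each $i$ a uniform polynomial $P_i$ of degree less than $j$, with coefficients in $V$, subject to $P_i(0)=z_i$. Evaluate it at $b_i$ uniformly chosen distinct nonzero points of $\mathbb F_Q$. Place all these values, called *shares*, at uniformly chosen distinct positions. Fill the other positions with independent uniform symbols.

Put
$$T=\sum_{\Sigma b\le M'/4}\lambda(b)T_b,\qquad T_*=T_{(j,\dots,j)}.$$
By (1), the terms other than $T_*$ have total absolute weight at most $2s^{-18}$. The kernel $T_*$ maps the uniform law to the uniform law, because a polynomial of degree less than $j$ corresponds bijectively to its values at $j$ points.

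On $V^{n_0}$ consider the uniform law conditioned on $z_1=0$. Let $\mu_1$ be its image under $\ell$ successive kernels $T_*$. Let $\Psi_0$ be the uniform law minus this conditioned law. Put $\Psi_{k+1}=\Psi_kT$ and $\Psi=\Psi_\ell$. Then $\|\Psi_k\|_1\le2(1+2s^{-18})^k\le3$, and
$$\|\Psi-(\mu_0-\mu_1)\|_1\le2\big((1+2s^{-18})^\ell-1\big).$$
This proves b).

Domination by $|V|$ times the uniform law is preserved by $T_*$, and a single share is uniform. Under $T_*$ each input symbol is a combination of its $j$ shares with nonzero coefficients. Thus $z_1=0$ becomes a relation among $J$ final symbols. This proves a).

**Step 3) One stage divides the support size by $d$.** Let $\chi=\prod_{u\in S}\chi_u$ be a character of $V^{M'}$ with all $\chi_u$ nontrivial and $|S|=r\le D$. A placement which leaves a position of $S$ without a share contributes zero to $T_b\chi$. Any prescribed assignment of distinct shares to $S$ has probability $1/(M')_r$. Hence
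$$T_b\chi(z)=\frac1{(M')_r}\sum_{S=S_1\sqcup\dots\sqcup S_M}\ \prod_{i=1}^M(b_i)_{|S_i|}\,\gamma_{S_i}(z_i).\tag{3}$$
Here $\gamma_{S_i}(z_i)=E\prod_{u\in S_i}\chi_u(P_i(y_u))$, where the $y_u$ are uniformly chosen distinct nonzero points. This quantity has modulus at most 1 and does not depend on $b$. If $|S_i|<j$, it does not depend on $z_i$ either, since fewer than $j$ shares are jointly uniform.

The right side of (3) makes sense for all $b\in\{0,\dots,R\}^M$. Let $\tilde\chi(z)$ be its sum over all such $b$ with the weights $\lambda(b)$. By (2), a partition survives only if each part has fewer than $j$, or at least $j+d$, elements. So $\tilde\chi$ is a sum of functions of at most $r/d$ symbols each.

The right side of (3) has modulus at most $(MR)^r\le s^{2D}$. If $\Sigma b>2jM$, then at least $M/R$ entries of $b$ differ from $j$. By (1), such $b$ have total absolute weight at most $\sum_{i\ge M/R}s^{-18i}\le2^{-M/R}$. Therefore
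$$\|T\chi-\tilde\chi\|_\infty\le\eta:=s^{2D}2^{-n_0/R}.\tag{4}$$
The ratio $n_0/R$ is of order $s^{1-3\delta/4}$, so $D\log s=o(n_0/R)$. In particular, $\|\tilde\chi\|_\infty\le3$.

**Step 4) Iteration.** Let $\epsilon_k$ be the maximum of $|\langle\Psi_k,\chi\rangle|$ over characters whose support size is at most $D$ and less than $d^k$. Then $\epsilon_0=0$. The function $\tilde\chi$ has at most $(s|V|)^D$ nonzero Fourier coefficients, each of modulus at most 3. By (4),
$$\epsilon_{k+1}\le3(s|V|)^D\epsilon_k+3\eta .$$
As $\ell$ and $t$ are fixed, $\epsilon_\ell\le s^{O(D)}2^{-n_0/R}\le(4|V|)^{-D}$. Moreover $d^\ell>D$. Expanding $g$ into at most $|V|^D$ characters proves c) for $|S|\le D$.

If $|S|>D$, only placements covering $S$ by shares contribute at the last stage. Their probability is at most $4^{-|S|}$, since $\Sigma b\le M'/4$. So $|T_bg|\le4^{-|S|}\|g\|_\infty$, and c) follows. ∎

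## 5. LOWER BOUND BELOW BARRON'S EXPONENT

**Theorem 1.** *Let $0<\alpha<1/2$ and $0<\delta<1$. There is $C=C(\alpha,\delta)$ such that, for all sufficiently large $s$, some smooth, increasing, convex, 1-Lipschitz function $m:\mathcal X\to[0,1]$ has the following properties.*

*a) For every $N\ge1$ we have $e_N(m)\le N^{-\alpha}$, and some S-net of size $N$ has $L_2$ error at most $N^{-\alpha}$.*

*b) If a ridge net or an OE-net $h$ is increasing or convex, and $\|m-h\|\le s^{-C}$, then its size is at least $\exp(s^{1-\delta})$.*

*Proof.* Choose $p\in(1,2)$ with $\beta=1/p-1/2>\alpha$. Apply Lemma 4 with $t=\lceil(2J+1)/(1-1/p)\rceil$. We identify a word of $V^n$ with its $nt$ digits in $\mathbb F_Q$.

**Step 1) The function.** Let $\zeta\in[-1/2,1/2]$ have the Fejér density, whose Fourier coefficients are $(1-|k|/q)_+$. Then $E|\zeta|=O(q^{-1}\log q)$. For $x\in[-1,1]$ and $a\in\mathbb F_Q$ put
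$$\kappa_a(x)=P\big(\lfloor Q(L(x+1)/2+\zeta)\rfloor\equiv a \bmod Q\big).$$
The $\kappa_a$ are nonnegative, sum to 1 and have mean $1/Q$. They are combinations of the functions $e^{\mathrm i\pi Lkx}$, $|k|<q$.

Let $f$ be the indicator of the words which satisfy no $c\in\mathcal C$. With $K=s(\pi Lq)^2$, define
$$F(x)=\sum_zf(z)\prod_{i=1}^{nt}\kappa_{z_i}(x_i),\qquad G(x)=K\sum_{i=1}^s(x_i+2)^2,\qquad m_0=F+G.$$
We have $0\le F\le1$. By Bernstein's inequality, the first partial derivatives of $F$ are bounded by $\pi Lq$, and its Hessian has norm at most $K$. So $m_0$ is increasing and convex, and $0\le m_0\le90s^{16}$.

We take $m=s^{-C_1}m_0$, with $C_1$ large enough. Then $m$ is 1-Lipschitz and has values in $[0,1]$.

**Step 2) Fourier coefficients.** By inclusion–exclusion,
$$f=\sum_{\mathcal A\subset\mathcal C}(-1)^{|\mathcal A|}f_{\mathcal A},$$
where $f_{\mathcal A}$ indicates that all relations in $\mathcal A$ are satisfied.

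We use Whitney's cancellation [16]. Order $\mathcal C$, and call $c\in\mathcal C$ *redundant* for $\mathcal A$ if it lies in the span of the members of $\mathcal A$ which come after $c$. Inserting or deleting the first redundant element changes neither $f_{\mathcal A}$ nor the set of redundant elements. Hence the sets with a redundant element cancel in pairs. The remaining sets are linearly independent.

Put $g_a=\sum_{z\in\mathbb F_Q}e^{2\pi\mathrm iaz/Q}\kappa_z$, so that $g_0=1$. The step function $u\mapsto e^{2\pi\mathrm ia\lfloor Qu\rfloor/Q}$ has Fourier coefficients only at $k\equiv a \pmod Q$, and their moduli are $|\sin(\pi k/Q)/(\pi k/Q)|$. Therefore
$$g_a(x)=\sum_{k\equiv a,\ |k|<q}\tau_ke^{\mathrm i\pi Lkx},\qquad|\tau_k|\le\min\big(1,Q/(\pi|k|)\big).\tag{5}$$
The coefficients of $g_a$ thus have $\ell_p$ norm at most a constant $C_p\ge1$.

If $\mathcal A$ is independent and has $r$ elements, then $f_{\mathcal A}$ is the average of $Q^{tr}$ distinct characters, each involving at most $Jtr$ digits. In passing from $f$ to $F$, these characters become products of the $g_a$. By (5), the products have disjoint spectra. So the Fourier coefficients of the contribution of $\mathcal A$ to $F$ have $\ell_p$ norm at most $\theta^r$, where
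$$\theta=(C_p^JQ^{1/p-1})^t.$$
Since $|\mathcal C|\le(nQ)^J\le Q^{2J}$, the choice of $t$ gives $|\mathcal C|\theta\to0$. Consequently
$$\|\hat F\|_{\ell_p}\le(1+\theta)^{|\mathcal C|}\le2,\qquad\langle\mu_0,f\rangle\ge1-|\mathcal C|Q^{-t}\to1 .\tag{6}$$

**Step 3) Proof of a).** The Fourier coefficients of $(x+2)^2$ are $O(1/(1+|k|))$, so $\|\hat G\|_{\ell_p}=O(Ks)$. Keeping the $N$ largest coefficients gives Stechkin's bound $e_N(g)\le\|\hat g\|_{\ell_p}N^{-\beta}$. This proves the first assertion for large $C_1$.

For the second, take the real part of the best $M$-term approximation of $F$. It consists of $M$ cosines with amplitudes at most 1 and arguments of size $O(s^8)$. Replace each by a Taylor polynomial of degree $O(s^8+\log M)$, with error at most $M^{-2}$. Apply Lemma 1 to these polynomials and to $G$. We obtain an S-net of size $O(M(s^8+\log M))$ within $4M^{-\beta}$ of $m_0$.

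Since $\beta>\alpha$, S-nets of size $N$ approximate $m_0$ within $s^{C_1}N^{-\alpha}$ when $C_1$ is large. For $N=O(s^8)$ the zero net suffices.

**Step 4) Passage to words.** After rescaling, it is enough to prove b) for a net $h$ with $\|h-m_0\|\le1/(10|V|)$. One can then take $C=C_1+t+1$. Note that $\|h\|\le100s^{16}$.

For an OE-net, let $X$ be uniform on $\mathcal X$ and put $W=0$. For a ridge net, let $X=X^*$ and $W=Y_1+Y_2$. Given $(X,W)$, draw independent digits $Z_i$, $i\le nt$. The digit $Z_i$ equals $a$ with probability $\kappa_a(X_i)$ if $X_i\in I$, and is uniform otherwise.

In both cases, given $W$, the pairs $(X_i,Z_i)$ are independent, $X_i$ is uniform modulo $2/L$, and $Z_i$ is uniform. So $Z$ has law $\mu_0$ and is independent of $W$. Moreover, the law of $X_i$ given $Z=z$ depends on at most the single digit $z_i$.

Write $H_g(z)=E(g(X)\mid Z=z)$. The density of $X$ given $Z=z$ is at most twice a product of the form in Lemma 2. Hence
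$$\|H_h\|_\infty\le16\|h\|\le1600s^{16}.\tag{7}$$

We now test $\mu_0-\mu_1$ on the three parts of $h=G+F+(h-m_0)$.

* The function $H_G$ is a sum of functions of single digits. By Lemma 4 a), $\langle\mu_0-\mu_1,H_G\rangle=0$.
* We have $F(X)=E(f(Z')\mid X)$, where the digits $Z_i'$ are drawn afresh with the probabilities $\kappa_a(X_i)$. Thus $|H_F(z)-f(z)|\le\sum_iP(Z_i'\ne Z_i\mid Z=z)$. Each summand depends on one digit, so the sum has the same integral under $\mu_0$ and $\mu_1$. This integral is at most $s(2s^{-2}+2QE|\zeta|)=o(1)$. Since $\langle\mu_1,f\rangle=0$, (6) gives $\langle\mu_0-\mu_1,H_F\rangle=1-o(1)$.
* As $|\mu_0-\mu_1|\le|V|\mu_0$, we have $|\langle\mu_0-\mu_1,H_{h-m_0}\rangle|\le2|V|\,\|h-m_0\|\le1/5$.

Combining these estimates with (7) and Lemma 4 b), we get
$$\langle\Psi,H_h\rangle\ge1/2.\tag{8}$$

**Step 5) Counting the terms.** Let $h$ be an OE-net of size $N$. Each of its products is mapped to a product of functions of single digits, every factor being constant or of mean zero. Such a product is pure. Collecting equal supports, we write $H_h=\sum_SH^S$ with at most $N$ pure summands.

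If $E_u$ denotes averaging over the $u$-th symbol, then
$$H^S=\prod_{u\in S}(1-E_u)\prod_{u\notin S}E_u\,H_h.$$
Hence $\|H^S\|_\infty\le2^{|S|}\|H_h\|_\infty$. Now (7), (8) and Lemma 4 c) give
$$1/2\le4800\,s^{16}N\,2^{-D}.$$

Let $h$ be a ridge net of size $N$. Since $X^*\in I^s$, the Fourier coefficient of $H_h$ at $\xi\in\mathbb F_Q^{nt}$ is $E\,h(X^*)\prod_ig_{-\xi_i}(X_i^*)$. By (5) and Lemma 3, the moduli of these coefficients sum to at most $6s^3\sqrt N\|h\|$. Now (8) and Lemma 4 c) give
$$1/2\le1800\,s^{19}\sqrt N\,4^{-D}.$$

Since $D\ge2s^{1-\delta}$, either inequality implies $N\ge\exp(s^{1-\delta})$ for large $s$. ∎

**Remark.** Part b) does not depend on the way of learning. Any algorithm whose output is an increasing or convex net of these types and of smaller size has mean integrated squared error at least $s^{-2C}$, however long the learning sequence is.

## 6. UPPER BOUNDS AND THE CHOICE OF THE NET SIZE

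**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $m$ be 1-Lipschitz on $\mathcal X$ and $0<\varepsilon\le1/2$. Then some S-net $h$ of size at most $(s/\varepsilon)^{Cs}$ satisfies $\sup_{\mathcal X}|m-h|\le\varepsilon$, is increasing if $m$ is, and is convex if $m$ is.*

*The size can be taken at most $(sA/\varepsilon)^C$, where $A\ge1$, under either of the conditions:*

*i) $e_N(m)\le AN^{-1/2}$ for all $N\ge1$;*

*ii) (Barron's condition) $m(x)-m(0)=\int(e^{\mathrm i\omega^Tx}-1)\,d\nu(\omega)$ on $\mathcal X$, with $\int|\omega|\,d|\nu|\le A$.*

*Proof.* **Step 1) Smoothing.** Put $\theta=\varepsilon/(4\sqrt s)$. Let $Y$ have independent coordinates, each the average of five independent uniform variables on $[-1,1]$. The function
$$m_1(x)=E\,m((1-\theta)x+\theta Y)$$
inherits the shape of $m$, and $|m_1-m|\le\varepsilon/2$.

This operation shrinks a frequency $\omega$ by the factor $1-\theta$. It multiplies the modulus of its coefficient by $\psi(\omega)^5$, where
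$$\psi(\omega)=\prod_i\left|\frac{\sin(\theta\omega_i/5)}{\theta\omega_i/5}\right|\le\min\Big(1,\frac{5\sqrt s}{\theta|\omega|}\Big).$$
We shall write $m_1(x)-m_1(0)=\int(e^{\mathrm i\omega^Tx}-1)\,d\nu_1$ and bound
$$\Gamma=\int(|\omega|+|\omega|^3)\,d|\nu_1|.$$
Under ii) we get at once $\Gamma\le A(1+25s/\theta^2)$.

Otherwise subtract the mean of $m$, which does not increase $e_N(m)$. Let $c_k$ be the Fourier coefficients, so that $|c_k|\le2\sqrt s$. The series may be smoothed term by term, because $(1-\theta)x+\theta Y$ has a bounded density on $\mathcal X$. Thus
$$\Gamma\le2(5\sqrt s/\theta)^3\sum_k|c_k|\psi(\pi k)^2,\qquad\sum_k\psi(\pi k)^2\le M:=(10/\theta)^s .$$
In general this gives $\Gamma\le(s/\varepsilon)^{O(s)}$.

Under i), the decreasing rearrangement of the $|c_k|$ satisfies $r(c^*_{2r})^2\le A^2/r$, whence $c_r^*\le3A\sqrt s/r$. Separating the ranks $r\le M$ from the others, we obtain
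$$\sum_k|c_k|\psi(\pi k)^2\le3A\sqrt s\,(2+\log M).$$
So $\Gamma\le(sA/\varepsilon)^{O(1)}$ under i) or ii). It remains to construct a net of size polynomial in $s(1+\Gamma)/\varepsilon$. We may assume $\Gamma>0$, since otherwise $m_1$ is constant.

**Step 2) Sampling.** We proceed as in [1] and [9]. Draw $\omega$ from the law $(|\omega|+|\omega|^3)\,d|\nu_1|/\Gamma$, and let $b(\omega)$ be the phase of $\nu_1$. The ridge function
$$g_\omega(x)=\Gamma\,\frac{\cos(\omega^Tx+b(\omega))-\cos b(\omega)}{|\omega|+|\omega|^3}$$
has mean $m_1(x)-m_1(0)$. Its partial derivatives of orders one to three are bounded by $\Gamma$.

Put $\eta=\varepsilon/(100s^2)$, and measure errors by the supremum over all first and second partial derivatives. Apply Hoeffding's inequality on a grid of mesh at most $\eta/(s\Gamma)$. It shows that some average of
$$O\big((1+\Gamma)^2\eta^{-2}s\log(2+s\Gamma/\eta)\big)$$
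functions $g_\omega$ has error at most $\eta$ on the grid, and hence at most $3\eta$ on $\mathcal X$.

Deleting the terms with $|\omega|>\Gamma/\eta$ adds at most $\eta$. Replacing the other cosines by Taylor polynomials of degree $O(\sqrt s(1+\Gamma)/\eta)$ adds at most $\eta$ again.

**Step 3) Restoring the shape.** Add the term $6s\eta\sum_i(x_i+2)^2$. Use Lemma 1 to convert the sum into an S-net $h$, with a further error at most $\eta$. Adjust the constant, using one more unit, so that $h(0)=m_1(0)$.

The accumulated error is at most $6\eta$, so its Hessian has norm at most $6s\eta$. The added term has first partial derivatives at least $12s\eta$, and its Hessian is $12s\eta$ times the identity. Hence $h-m_1$ is increasing and convex, and $h$ has the required shape.

Finally, the first partial derivatives of $h-m_1$ are bounded by $42s\eta$. So $|h-m_1|\le42s^2\eta\le\varepsilon/2$. ∎

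**Corollary.** *For $\alpha>0$ consider, in all dimensions, the increasing, convex, 1-Lipschitz functions with $e_N(m)\le N^{-\alpha}$ for all $N$. They admit shape preserving S-nets with $L_2$ error $\varepsilon$ and size bounded by one polynomial in $s$ and $1/\varepsilon$ if and only if $\alpha\ge1/2$. For $\alpha<1/2$ and large $N$, the worst-case error of such nets of size $N$ is at least $(\log N)^{-C(\alpha)}$.*

*Proof.* For $\alpha\ge1/2$ apply Theorem 2. For $\alpha<1/2$ apply Theorem 1 with $\delta=1/2$. For the last assertion take $s=\lfloor(\log N)^2\rfloor+1$. ∎

**Remark.** The threshold is exact on the scale of trigonometric rates. We do not claim that a rate $N^{-1/2}$ for S-nets alone can replace i) or ii). The gap in Theorem 1 occurs at inverse polynomial accuracy, and we make no claim at constant accuracy or for deeper nets.
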